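# On classifiable superclasses of families learnable with one mind change

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain (2001) showed that an indexed family learnable from texts with a bounded number of mind changes need not be classifiable, from texts, against all other subsets of $N$. His examples contain an infinite language and depend on the absence of negative data. We show that neither feature is needed when, as in that paper, learners may conjecture arbitrary grammars. We construct an indexed family of finite languages, learnable from texts with one mind change, with the following property: every classifier that converges on all *informants* and accepts the family accepts all sets with some fixed initial segment. One mind change is the least possible. For classes of finite languages learnable with boundedly many mind changes, we also determine which oracles always allow a classifier to avoid this. For texts, they are the high oracles. For informants, they are the oracles that are diagonally nonrecursive (DNR) or *steady*, a weak form of cohesiveness. Below the halting problem this condition means high or DNR, but we construct a steady oracle that is neither.

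## 1 Introduction

In the model of Gold (1967), a learner reads a *text* (the members of a language) or an *informant* (its members and nonmembers, labelled as such). It must converge to a grammar for the language. A classifier reads the same data, but must converge only to the name of a class containing the language (Wiehagen and Smith (1995)).

Smith, Wiehagen and Zeugmann (1997) connected the two tasks. As reported by Jain (2001), their theorem says that an indexed family learnable from informants with $m$ mind changes can be split into $m+1$ parts so that these parts and the complement of the family are classifiable from informants. Jain answered their question about texts in the negative. A classifier that accepts $N$ from texts must accept all supersets of some finite set, so the family $\{N\}$ is already a counterexample.

We ask how far this negative result extends. We admit only finite languages, we give the classifier informants and an oracle, and we let it accept sets outside the family. We require only that it converge on every input, accept the family, and not accept a whole *cylinder*, that is, all sets with a given initial segment. We call the accepted class a *thin cover* of the family. Any countable, null or meager accepted class is thin.

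We construct one indexed family $\mathcal L^*$ of finite languages, learnable from texts with one mind change, and prove the following.

1. Without an oracle, $\mathcal L^*$ has no thin cover, even from informants (Corollary 11). For indexed families learnable with no mind change this cannot happen (Proposition 15).
2. From texts, $\mathcal L^*$ has a thin cover relative to $A$ iff $A$ is high (Theorem 9).
3. From informants, $\mathcal L^*$ has a thin cover relative to $A$ iff $A$ is DNR or steady (Theorem 10).
4. Some steady oracle is neither high nor DNR (Theorem 13).

The oracles in 2 and 3 work for *every* class of finite languages learnable with boundedly many mind changes from the same kind of data. So, among these classes, $\mathcal L^*$ is a hardest one to cover.

Item 1 shows that the informant theorem quoted above is false under the definitions of Jain (2001), which allow arbitrary grammars as conjectures. The theorem is true for *class preserving* learners, whose conjectures are indices in an indexing of the family itself. This is a usual convention for indexed families (see Lange and Zeugmann (1993)). A classifier can then compare the current conjecture with the informant and count the mind changes. Our lower bounds do use the freedom to conjecture arbitrary grammars.

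Among related work, Merkle and Stephan (2003) studied learners that must learn or refute every language in the limit from texts. Stephan (2001) studied the oracles, high ones among them, that turn one-sided classification into two-sided classification of the same class. The closest result on covering is due to Rupprecht (2010): the class of all recursive sets lies in an $A$-effectively meager class iff $A$ is high or DNR (see Brendle, Brooke-Taylor, Ng and Nies (2015), Theorem 4.2). That theorem gives no lower bound here, because an indexed family is effectively meager without any oracle. Our difficulty comes from convergence outside the family, and item 4 shows that the answer is a different class of oracles.

## 2 Notations and identification criteria

We identify $X\subseteq N$ with its characteristic sequence, and write $X|n$ for its first $n$ bits. A *cylinder* is the class of all sets extending a given binary string. Intervals are intervals of natural numbers.

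$W_e$ is the $e$-th r.e. set. $W_{e,s}$ is the part of it enumerated in $s$ steps, and we assume $W_{e,s}\subseteq[0,s)$. We fix an effective list $D_0,D_1,\dots$ of explicitly given finite sets in which every finite set occurs infinitely often. $K$ is the halting problem and $A'$ is the jump of $A$.

An oracle $A$ is *high* iff $K'\le_T A'$. Equivalently, "$W_e$ is finite" can be decided in the limit relative to $A$. An oracle is *DNR* iff it computes a total function $f$ with $f(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined.

A text for $X$ lists exactly the members of $X$, possibly with pauses. $T[n]$ is the initial segment of length $n$ of a text $T$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. An informant for $X$ lists exactly the pairs $(x,X(x))$. The *canonical* informant lists them in order. An *indexed family* is a class $\{L_0,L_1,\dots\}$ for which "$x\in L_i$" is decidable.

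**Definition 1 (Gold (1967), Case and Smith (1983))** $\mathcal L\in\mathbf{TxtEx}_m$ iff there is a recursive learner $\mathbf M$ with the following behaviour on every text for every $L\in\mathcal L$. After a possibly empty initial run of ?'s, it outputs numbers, changes its conjecture at most $m$ times, and ends with a $j$ such that $W_j=L$. $\mathbf{InfEx}_m$ is defined in the same way with informants.

We may assume that $\mathbf M$ never returns to ? and makes at most $m$ mind changes on *every* input, by suppressing any further ones. Clearly $\mathbf{TxtEx}_m\subseteq\mathbf{InfEx}_m$.

**Definition 2** A class $\mathcal C$ with $\mathcal L\subseteq\mathcal C\subseteq2^N$ is an *$A$-cover of $\mathcal L$ from texts (informants)* iff some $A$-recursive classifier, on every text (informant) for every $X\subseteq N$, converges to $1$ if $X\in\mathcal C$ and to $0$ otherwise. The cover is *thin* iff it contains no cylinder. We omit $A$ when it is recursive.

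If $\mathcal L$ is countable and admits a classifiable partition as in the theorem of Smith, Wiehagen and Zeugmann, then merging its parts shows that $\mathcal L$ is a thin cover of itself.

The next definition uses a variant of the true stages of Dekker (1954).

**Definition 3** A number $s$ is *$e$-true* iff $W_{e,s}=W_e\cap[0,s]$, and *$e$-false* otherwise. An oracle $A$ is *steady* iff there is an $A$-recursive function $r$, with $r(e,n)\ge n$, such that for each $e$ either $r(e,n)$ is $e$-true for almost all $n$, or $r(e,n)$ is $e$-false for almost all $n$.

Let $Z_e$ be the set of $e$-false numbers. It is r.e. uniformly in $e$, being the increasing union of the sets
$$Z_{e,t}=\{s\le t\mid W_{e,t}\cap[0,s]\ne W_{e,s}\}.$$
We use two immediate facts.

**(Z1)** $W_e\subseteq Z_e$. If $W_e$ is finite, so is $Z_e$.

**(Z2)** $Z_e\cap[0,t]=Z_{e,t}\cup[y,t]$, where $y=\min(W_e-W_{e,t})$. The interval is empty if $y>t$ or there is no such $y$. In particular, $Z_e\cap[0,t]=Z_{e,t}$ when $t$ is $e$-true.

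## 3 Results

We begin with two known lemmas. The first is a special case of Lemma 5 of Jain (2001). Its proof, by the locking sequences of Blum and Blum (1975), does not use the recursiveness of the classifier.

**Lemma 4 (Jain (2001))** If $\mathcal C$ is an $A$-cover from texts and $X\in\mathcal C$, then there is a finite $S\subseteq X$ such that every $Y$ with $S\subseteq Y\subseteq X$ is in $\mathcal C$.

**Lemma 5 (Kjos-Hanssen, Merkle and Stephan (2011), Theorem 5.1)** $A$ is neither high nor DNR iff every total $A$-recursive function agrees with some recursive function on infinitely many arguments.

The next lemma locates the steady oracles. The condition on $A'$ in part (b) is the one by which Jockusch and Stephan (1993) characterized the degrees of sets cohesive for the primitive recursive sets.

**Lemma 6**

(a) Every high oracle is steady.

(b) If $A$ is steady, then $A'$ computes a $\{0,1\}$-valued $f$ with $f(x)\ne\varphi^K_x(x)$ whenever $\varphi^K_x(x)$ is defined.

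(c) If $A\le_T K$, then $A$ is steady iff it is high.

PROOF. (a) Fix an $A$-recursive approximation to the finiteness of $W_e$. To compute $r(e,n)$, go through the stages $s\ge n$.

- If the approximation at $s$ says "finite", return $s$.
- If it says "infinite" and $W_{e,s}$ has an element $x\ge n$, return $x$.

This search halts. By (Z1), for large $n$ the result is $e$-true if $W_e$ is finite and $e$-false otherwise.

(b) Take a recursive $a(x,s)\in\{0,1\}$ that converges to $1$ if $\varphi_x^K(x)=0$, and to $0$ if $\varphi_x^K(x)$ is defined and nonzero. Compute $e=e(x)$ with $W_e=\{s\mid a(x,s)=1\}$. This set is recursive uniformly in $x$, and hence so is $Z_e$. So $A'$ computes $f(x)=\lim_n Z_e(r(e,n))$. If $\varphi_x^K(x)=0$, then $Z_e$ is cofinite by (Z1), and $f(x)=1$. If $\varphi^K_x(x)$ is defined and nonzero, then $Z_e$ is finite, and $f(x)=0$.

(c) Arslanov's criterion says that an r.e. DNR set computes $K$ (see Nies (2009), Theorem 4.1.11). If $A\le_T K$, then $A'$ is r.e. in $K$ and computes $K$. So if $A$ is steady, (b) and the criterion relative to $K$ give $K'\le_T A'$. The converse is (a). ∎

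The following lemma adapts the block argument in the proof of Rupprecht's theorem, which goes back to Bartoszyński (1987). We need a version that tolerates errors in the blocks.

**Lemma 7** Suppose $A$ is neither high nor DNR. Let $\gamma:\{0,1\}^*\to\{0,1\}$ be $A$-recursive, and suppose every string has a proper extension on which $\gamma$ is $0$. Then there are a recursive sequence $0=n_0<n_1<\cdots$, a recursive set $G$, and an infinite $A$-recursive set $Q$ with the following property. If $q\in Q$ and $X$ differs from $G$ in at most $q+1$ places of $I_q=[n_q,n_{q+1})$, then $\gamma(X|\ell)=0$ for some $\ell>n_q$.

PROOF. Using $A$, find for each $n$ a word $u(n)$ such that, for every $\rho\in\{0,1\}^n$, we have $\gamma(\rho v)=0$ for some nonempty prefix $v$ of $u(n)$. To do so, treat the strings $\rho$ in turn, each time extending the word built so far.

Let $w(n)$ be a concatenation of $n+2$ pieces. Each piece is $u(n')$, where $n'$ is $n$ plus the total length of the preceding pieces. Suppose the bits of $X$ from position $n$ on differ from $w(n)$ in at most $n+1$ places. Then one piece is intact, so $\gamma(X|\ell)=0$ for some $\ell>n$.

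Let $f(n)=\max_{n'\le n}(n'+|w(n')|)$. By Lemma 5, there is a recursive $g$ with $g(n)\ge f(f(n))$ for infinitely many $n$. We may take $g$ increasing, with $g(n)>n$. Put $n_{i+1}=g(n_i)$ and
$$P=\{i\mid f(n_i)\le n_{i+1}\}.$$
The set $P$ is infinite. Indeed, suppose $g(n)\ge f(f(n))$, $n\in I_i$ and $i\notin P$. Then $n_{i+1}<f(n_i)\le f(n)$. Hence $f(n_{i+1})\le f(f(n))\le g(n)\le n_{i+2}$, and so $i+1\in P$.

For $i\in P$, let $w_i$ be $w(n_i)$ padded with zeros to length $n_{i+1}-n_i$. Let $h(k)$ code the list of pairs $(i,w_i)$ for the first $k+1$ elements $i\ge k$ of $P$. By Lemma 5, some recursive $h'$ agrees with $h$ infinitely often.

We define $G$ in steps. At step $k$, check whether $h'(k)$ codes $k+1$ pairs $(i,w)$ with distinct $i\ge k$ and $|w|=n_{i+1}-n_i$. If so, choose the first pair whose $i$ has not been chosen before, and let $G$ be $w$ on $I_i$. On intervals never chosen, $G$ is empty. The set $G$ is recursive, because $i$ can be chosen only at steps $k\le i$.

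Let $Q=\{i\in P\mid G \text{ is } w_i \text{ on } I_i\}$. Each $k$ with $h'(k)=h(k)$ gives $Q$ an element $\ge k$, so $Q$ is infinite. The required property holds since $q+1\le n_q+1$. ∎

We now define $\mathcal L^*$. The first conjecture of its learner will be a grammar for a growing set $V_e$. Whenever this set may grow, its current version is retired by the addition of a fresh marker. A classifier has to accept each version for as long as it looks final, and has to converge on $V_e$ even if no version is final.

For $e,s\in N$, let

$$
\begin{aligned}
\mathrm{Tag}_e&=\{2i+1\mid i<e\}\cup\{2e\},\\
B_e&=\{t\ge 2e+2\mid W_{e,t}\ne W_{e,t-1}\}\quad\text{(the markers)},\\
U_e&=\mathrm{Tag}_e\cup([2e+2,\infty)-B_e),\\
V_{e,s}&=\mathrm{Tag}_e\cup\Big(U_e\cap\bigcup_{x\in W_{e,s}}D_x\Big),\qquad V_e=\bigcup_sV_{e,s}.
\end{aligned}
$$

For $s\ge2e+1$, let

$$
L_{e,s}=\begin{cases}V_{e,s}&\text{if } B_e \text{ has no element above } s,\\ V_{e,s}\cup\{t\}&\text{if } t \text{ is the least element of } B_e \text{ above } s.\end{cases}
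$$

Let $\mathcal L^*=\{L_{e,s}\mid e\in N,\ s\ge2e+1\}$.

**Lemma 8** $\mathcal L^*$ is an indexed family of finite languages, and $\mathcal L^*\in\mathbf{TxtEx}_1$. If $W_e$ is finite, then $V_e\in\mathcal L^*$.

PROOF. The sets $B_e$ and $U_e$ are uniformly recursive, and the finite set $V_{e,s}$ can be computed from $e$ and $s$. A number belongs to $L_{e,s}$ iff it belongs to $V_{e,s}$ or is the least element of $B_e$ above $s$. This is decidable.

In the first case of the definition, $L_{e,s}=V_e$, which has no element of $B_e$. This case occurs for large $s$ if $W_e$ is finite. In the second case, $L_{e,s}=V_{e,t-1}\cup\{t\}$, and $t$ is its only element in $B_e$.

Also, $L_{e,s}\cap[0,2e+2)=\mathrm{Tag}_e$. Thus $L_{e,s}$ contains no other $\mathrm{Tag}_{e'}$: it omits $2e'$ if $e'<e$, and it omits $2e+1\in\mathrm{Tag}_{e'}$ if $e'>e$.

The learner waits until the data include some $\mathrm{Tag}_e$, and then conjectures a grammar for $V_e$. If it sees some $t\in B_e$, it changes to a grammar for $V_{e,t-1}\cup\{t\}$. ∎

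We first treat texts. By Lemma 4, no oracle gives $\{N\}$ a thin cover from texts, so the restriction to finite languages in (b) cannot be dropped.

**Theorem 9** For each $A$, the following are equivalent.

(a) $A$ is high.

(b) For every $m$, every class of finite languages in $\mathbf{TxtEx}_m$ has a thin $A$-cover from texts.

(c) $\mathcal L^*$ has a thin $A$-cover from texts.

PROOF. (a) ⇒ (b). Let $\mathbf M$ witness $\mathcal L\in\mathbf{TxtEx}_m$. The *rank* of a finite sequence $\sigma$ is $0$ if $\mathbf M(\sigma)=\,?$. Otherwise it is one more than the number of mind changes of $\mathbf M$ on $\sigma$. Ranks are at most $m+1$.

For $X\subseteq N$, consider the sequences of maximal rank among those with content in $X$. Let $\sigma_X$ be the first of them in a fixed effective order, and put $j(X)=\mathbf M(\sigma_X)$. The value $j(X)$ can be found in the limit from any text for $X$. If $X\in\mathcal L$, then $\sigma_X$ extends to a text for $X$ on which the rank never increases again. Hence $W_{j(X)}=X$.

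So the countable class
$$\mathcal C=\{X\mid X\text{ is finite},\ j(X)\ne\,?,\ W_{j(X)}=X\}$$
contains $\mathcal L$. On $T[n]$, let $j$ be the current guess for $j(X)$. The classifier outputs $1$ iff $j\neq\,?$, the $A$-recursive approximation at stage $n$ says that $W_j$ is finite, and $\mathrm{content}(T[n])=W_{j,n}$. It converges to $1$ on texts for members of $\mathcal C$, and to $0$ on all other texts.

(b) ⇒ (c) follows from Lemma 8.

(c) ⇒ (a). Let $\mathcal C$ be a thin $A$-cover of $\mathcal L^*$ from texts. It has no cofinite member, since by Lemma 4 it would then contain a cylinder.

Take a one-one recursive $c$ with $D_{c(n)}=[0,n)$. Given $d$, compute $e$ with $W_e=\{c(n)\mid n\in W_d\}$.

- If $W_d$ is finite, then $V_e\in\mathcal L^*\subseteq\mathcal C$, while $U_e$ is cofinite and so $U_e\notin\mathcal C$.
- If $W_d$ is infinite, then $V_e=U_e$.

Thus $W_d$ is finite iff the classifier gives different verdicts on $V_e$ and $U_e$. Both sets have texts that are recursive uniformly in $e$, so $A'$ computes both verdicts. Hence $A$ is high. ∎

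Our main theorem is the corresponding result for informants.

**Theorem 10** For each $A$, the following are equivalent.

(a) $A$ is DNR or steady.

(b) For every $m$, every class of finite languages in $\mathbf{InfEx}_m$ has a thin $A$-cover from informants.

(c) $\mathcal L^*$ has a thin $A$-cover from informants.

PROOF. (a) ⇒ (b). Let $\mathbf M$ witness $\mathcal L\in\mathbf{InfEx}_m$. On input $X$, let $j_n$ be the output of $\mathbf M$ after $n$ items of the canonical informant, and let $j(X)=\lim_n j_n$.

We describe a sequence of verdicts, each depending on finitely many bits of $X$. A classifier reading an arbitrary informant repeats its last verdict until the bits needed for the next one have arrived. The $n$-th verdict is $0$ if $j_n=\,?$, so we only consider $j=j(X)\neq\,?$.

*Case 1: $A$ is steady, as witnessed by $r$.* The $n$-th verdict is $1$ iff $X\cap[0,s]=W_{j_n,s}$, where $s=r(j_n,n)$.

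If $X\ne W_j$, almost all verdicts are $0$. If $X=W_j$, then for large $n$ the verdict is $1$ iff $r(j,n)$ is $j$-true. So the verdicts converge, and by (Z1) they converge to $1$ when $X=W_j$ is finite. The accepted class contains $\mathcal L$ and consists of r.e. sets, so it is a thin cover.

*Case 2: $A$ is DNR.* Say that $k$ *occurs at $p$* in a set if the bits of that set from position $p$ on begin with $(01)^k10$.

For given $j$ and $p$, at most one $k$ occurs at $p$ in any of the sets $W_{j,s}$. Indeed, if $k<k'$ both did, then the bits at positions $p+2k$ and $p+2k+1$ would be $10$ at one stage and $01$ at another. This is impossible for an increasing sequence of sets.

Let $\psi(j,p)$ be this $k$, when it exists. Since $\psi$ is partial recursive, $A$ computes a total function $f$ that differs from $\psi$ wherever $\psi$ is defined. Put
$$\mathcal P_j=\{X\mid \text{there is no } p \text{ such that } f(j,p)\text{ occurs at } p \text{ in } X\}.$$
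This class is closed and nowhere dense. It contains $W_j$, since an occurrence in $W_j$ is an occurrence in $W_{j,s}$ for large $s$.

The $n$-th verdict is $1$ iff $X|n$ shows no occurrence of any $f(j_n,p)$ at $p$. The verdicts converge, and their limit is $1$ iff $X\in\mathcal P_{j(X)}$. So the accepted class contains $\mathcal L$ and is meager. By Baire's theorem it is thin.

(b) ⇒ (c) follows from Lemma 8.

(c) ⇒ (a). Let $\mathcal C$ be a thin $A$-cover of $\mathcal L^*$ from informants. By Lemma 6(a), it suffices to assume that $A$ is neither high nor DNR and to show that it is steady.

Running the classifier on canonical informants gives an $A$-recursive $\gamma:\{0,1\}^*\to\{0,1\}$ such that $\lim_\ell\gamma(X|\ell)$ is $1$ for $X\in\mathcal C$ and $0$ for all other $X$. Since $\mathcal C$ is thin, Lemma 7 applies to $\gamma$. Take $n_i$, $I_i$, $G$ and $Q$ from that lemma.

Choose a one-one recursive $c$ with $c(i)\ge n_i$ and $D_{c(i)}=G\cap I_i$. Given $d$, compute $e$ with $W_e=\{c(i)\mid i\in Z_d\}$. Then
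$$V_e=\mathrm{Tag}_e\cup\Big(U_e\cap\bigcup_{i\in Z_d}(G\cap I_i)\Big).$$

At each marker $t\in B_e$, a new number below $t$ enters $W_e$. At most $q+1$ elements of $W_e$ are below $n_{q+1}$, so $I_q$ contains at most $q+1$ markers. Hence, if $q\in Z_d$ and $n_q\ge2e+2$, then $V_e$ differs from $G$ in at most $q+1$ places of $I_q$. By Lemma 7,
$$V_e\in\mathcal C\ \Longrightarrow\ Q\cap Z_d\text{ is finite}.\tag{1}$$
If $Z_d$ is finite, then so is $W_e$, and $V_e\in\mathcal L^*$. Therefore
$$V_e\notin\mathcal C\ \Longrightarrow\ Z_d\text{ is infinite}.\tag{2}$$

Let $y_q$ be the string of the first $n_q$ bits of
$$\mathrm{Tag}_e\cup\Big(U_e\cap\bigcup_{i\in Z_{d,q}}(G\cap I_i)\Big).$$
It can be computed from $d$ and $q$. By (Z2),
$$q\text{ is }d\text{-true}\ \Longrightarrow\ y_q=V_e|n_q.\tag{3}$$

To compute $r(d,n)$, go through the elements $q\ge n$ of $Q$ in increasing order, until one of the following rules applies.

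(i) If $\gamma(y_q)=1$, return $q$.

(ii) If $\gamma(y_q)=0$ and $Z_{d,q}$ has an element $\ge n$, return the least such element.

Suppose $V_e\in\mathcal C$. By (1) and (3), almost all $q\in Q$ are $d$-true and satisfy $\gamma(y_q)=\gamma(V_e|n_q)=1$. So the search halts for every $n$. For large $n$, it halts at the first $q$ by rule (i), and $r(d,n)$ is $d$-true.

Suppose $V_e\notin\mathcal C$. By (2), the search halts for every $n$. Rule (ii) always returns a $d$-false number. If $n$ is large and rule (i) returns $q$, then $\gamma(y_q)=1$ and $\gamma(V_e|n_q)=0$. So $q$ is $d$-false by (3). Thus $r(d,n)$ is $d$-false for almost all $n$.

The procedure is uniform in $d$, so $A$ is steady. ∎

A recursive oracle is not DNR, and by Lemma 6(c) it is not steady. This gives the promised strengthening of Jain's counterexample.

**Corollary 11** There is an indexed family $\mathcal L^*\in\mathbf{TxtEx}_1$ of finite languages such that every cover of $\mathcal L^*$ from informants contains a cylinder. In particular, for no $k$ is there a partition $(\mathcal L_1,\dots,\mathcal L_{k+1})$ of $2^N$, with $\mathcal L_1\cup\dots\cup\mathcal L_k=\mathcal L^*$, that is classifiable from informants.

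Lemma 6(c) also gives the following.

**Corollary 12** Suppose $A\le_TK$. Then $\mathcal L^*$ has a thin $A$-cover from informants iff $A$ is high or DNR.

One might expect Corollary 12 to hold for all oracles, in agreement with Rupprecht's theorem. Cohesive sets give no counterexample. They are steady, because each $Z_e$ is r.e. But they are also high or DNR by Rupprecht's theorem, since the sets that are almost constant on a cohesive set $R$ form an $R$-effectively meager class containing all recursive sets.

Nevertheless, the expectation is false. The proof is a variant of Mathias forcing. It exploits (Z2): apart from what is already known at stage $t$, the set $Z_e\cap[0,t]$ depends on only one cut point.

**Theorem 13** There is a steady set that is neither high nor DNR.

PROOF. A *block* is a nonempty finite set. We write $F<H$ if every element of $F$ is below every element of $H$. A block is *$k$-pure* iff, for each $e<k$, it is contained in $Z_e$ or disjoint from $Z_e$.

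A family of blocks is *large* iff, for every $k$, it contains a $k$-pure block with minimum at least $k$. The union of two families that are not large is not large. For a family $\mathcal F$, let $\mathcal F^+$ consist of the unions $F_1\cup\dots\cup F_p$, where $p\ge1$ and $F_1<\dots<F_p$ are in $\mathcal F$.

A *condition* is a triple $(S,\mathcal F,Y)$ such that

- $S$ is a finite set, $\mathcal F$ is an r.e. family of blocks, and $Y$ is an r.e. set;
- $\mathcal F$ is large, but $\{F\in\mathcal F\mid F\cap Y\ne\emptyset\}$ is not.

In particular, $\mathcal F$ has members disjoint from $Y$ with arbitrarily large minimum.

A *continuation* of the condition is a set $S\cup F_1\cup F_2\cup\cdots$, where $S<F_1<F_2<\cdots$ and the $F_i$ are members of $\mathcal F$ disjoint from $Y$. The number of $F_i$ may be zero, finite or infinite. A condition $(S',\mathcal F',Y')$ *extends* $(S,\mathcal F,Y)$ iff $S'$ is a finite continuation of the latter, $\mathcal F'\subseteq\mathcal F^+$, and $Y'\supseteq Y$. This relation is transitive, and every continuation of an extension is a continuation of the original condition.

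We use two operations on a condition $(S,\mathcal F,Y)$.

*Deciding $Z_e$.* Let $\mathcal F'=\{F\in\mathcal F\mid F\subseteq Z_e\}$, which is r.e. If $\mathcal F'$ is large, pass to $(S,\mathcal F',Y)$. Otherwise the members of $\mathcal F$ that meet $Z_e$ do not form a large family, because the $(e+1)$-pure ones among them belong to $\mathcal F'$. In that case pass to $(S,\mathcal F,Y\cup Z_e)$. Afterwards, all blocks that continuations can add lie in $Z_e$, or all lie outside it.

*Handling a Turing functional $\Phi$.* For finite $E$, write $\Phi^E(x)\!\downarrow$ if the computation halts and queries no number above $\max E$.

Suppose there are an extension and an $x$ such that no finite continuation $E$ of that extension has $\Phi^E(x)\!\downarrow$. Then pass to that extension. This makes $\Phi$ partial on all its infinite continuations.

Suppose now that there are no such extension and $x$. We call this the *convergent case*.

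**Claim 14** Let $S_1,\dots,S_p$ be finite continuations of $(S,\mathcal F,Y)$, and let $k,b\in N$. There is a $k$-pure $H\in\mathcal F^+$, lying above $b$ and above all the $S_i$, such that $\Phi^{S_i\cup H}(k)\!\downarrow$ for all $i$.

PROOF. Decide $Z_0,\dots,Z_{k-1}$, obtaining $(S,\mathcal F',Y')$ with $\mathcal F'\subseteq\mathcal F$. Every block that is a union of members of $\mathcal F'$ disjoint from $Y'$ is $k$-pure. Start with one such member $H$, above $b$ and all the $S_i$.

Treat $i=1,\dots,p$ in turn. The condition $(S_i\cup H,\mathcal F',Y')$ extends $(S,\mathcal F,Y)$. So it has a finite continuation $S_i\cup H'$ on which $\Phi$ converges at $k$. Replace $H$ by $H'$. Since $H'$ only adds elements above $H$, the earlier computations are preserved. □

Let $E_0,E_1,\dots$ be an effective list of $S$ and all sets $S\cup F$ with $F\in\mathcal F^+$ and $S<F$. The finite continuations are exactly the $E_i$ for which $E_i-S$ is disjoint from $Y$.

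For each $k$, search for a number $t$ and blocks $H_0<\dots<H_k$ in $\mathcal F^+$, contained in $[k,t]$ and lying above $E_0,\dots,E_k$, such that the following hold.

(i) For all $e<k$ and $j\le k$, the block $H_j$ is contained in or disjoint from $Z_{e,t}$.

(ii) For each $i\le k$, it is seen within $t$ steps that either $E_i-S$ meets $Y$, or $\Phi^{E_i\cup H_j}(k)\!\downarrow$ for all $j\le k$.

The search succeeds. To see this, apply Claim 14 successively $k+1$ times to the finite continuations among $E_0,\dots,E_k$, and take $t$ large.

Let $T_k$ be the set of values of the computations found in (ii). It has at most $(k+1)^2$ elements, and it can be computed explicitly from $k$. Let $\mathcal G$ be the r.e. family of all blocks found, for all $k$.

We check that $(S,\mathcal G,Y)$ is a condition. Consider the blocks found for $k$, and fix $e<k$. By (i) and (Z2), a block $H_j$ can meet both $Z_e$ and its complement only if $\min H_j<y\le\max H_j$, where $y$ is the cut point in (Z2). This happens for at most one $j$. There are $k$ values of $e$ and $k+1$ blocks, so some $H_j$ is $k$-pure. Hence $\mathcal G$ is large.

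Further, a $k$-pure member of $\mathcal F^+$ that meets $Y$ and has minimum at least $k$ includes a member of $\mathcal F$ with the same three properties. So the members of $\mathcal G$ that meet $Y$ do not form a large family. We pass to the extension $(S,\mathcal G,Y)$.

This condition has the following property.

> $(*)$ Let $S'$ be a finite continuation of $(S,\mathcal G,Y)$, and let $b\in N$. If $H\in\mathcal G^+$ has sufficiently large minimum, then there is a $k\ge b$ such that $\Phi^R(k)\in T_k$ for every $R$ having $S'\cup H$ as an initial part.

Indeed, $S'=E_i$ for some $i$, and $E_i-S$ is disjoint from $Y$. Only finitely many blocks were found for values $k<\max(i,b)$. So if $\min H$ is large, $H$ begins with a block $H_j$ found for some $k\ge\max(i,b)$. Then (ii) gives $(*)$.

*Construction.* Let $\Phi_0,\Phi_1,\dots$ list the Turing functionals. Start with the condition $(\emptyset,\{\{x\}\mid x\in N\},\emptyset)$. At stage $b$, decide $Z_b$ and handle $\Phi_b$. Then append to the current finite set a block of the current family that is disjoint from the current set $Y$. Choose its minimum so large that $(*)$ applies, with this $b$, to each of $\Phi_0,\dots,\Phi_b$ that fell into the convergent case.

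Let $R$ be the union of the finite sets so obtained. It is an infinite continuation of every condition in the construction. For each $e$, almost all of $R$ lies in $Z_e$ or almost all of $R$ lies outside $Z_e$. So $r(e,n)=\min\{x\in R\mid x\ge n\}$ witnesses that $R$ is steady.

Finally, let $f$ be a total $R$-recursive function. Divide $N$ into consecutive intervals $J_k$ of size $(k+1)^2$. Choose $\Phi$ such that $\Phi^R(k)$ codes the restriction of $f$ to $J_k$. Since $\Phi^R$ is total, $\Phi$ fell into the convergent case. Hence $\Phi^R(k)\in T_k$ for infinitely many $k$.

Define a recursive $g$ as follows. On the $j$-th element of $J_k$, it takes the value assigned to that element by the $j$-th member of $T_k$, or $0$ if there is no such value. Whenever $\Phi^R(k)\in T_k$, the functions $f$ and $g$ agree somewhere in $J_k$. By Lemma 5, $R$ is neither high nor DNR. ∎

By Theorems 9 and 10, the set $R$ gives $\mathcal L^*$ a thin cover from informants but none from texts. The same holds for every DNR oracle that is not high.

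We conclude with two limits on improving Corollary 11. The number of mind changes cannot be reduced, and no positive lower bound on the measure of covers is possible.

**Proposition 15** Let $\mathcal L=\{L_0,L_1,\dots\}$ be an indexed family.

(a) If $\mathcal L\in\mathbf{InfEx}_0$, then $\mathcal L$ is a cover of itself from informants. If $\mathcal L\in\mathbf{TxtEx}_0$ and its members are finite, then $\mathcal L$ is a cover of itself from texts.

(b) $\mathcal L$ has covers from informants of arbitrarily small Lebesgue measure.

PROOF. (a) Reject until the learner makes a conjecture, say on $\sigma$. At most one member of $\mathcal L$ is consistent with $\sigma$, since the conjecture must be correct for every such member. Continue to reject until a consistent $L_i$ is found. From then on, for informants, accept iff $L_i$ agrees with the data seen. For texts, accept on $T[n]$ iff $\mathrm{content}(T[n])=L_i\cap[0,n)$. In both cases the verdicts converge, and the limit is $1$ iff the input belongs to $\mathcal L$.

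(b) Fix $k$. Accept once the informant shows that $X|(i+k)=L_i|(i+k)$ for some $i$. The accepted class has measure at most $2^{1-k}$. ∎

Case 2 in the proof of Theorem 10 does not use the finiteness of the languages, but Case 1 does. We have not determined whether every steady oracle gives thin covers from informants to the indexed families in $\mathbf{InfEx}_m$ that contain infinite languages.
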